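\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{o_{\P}}
\newcommand{\Op}{O_{\P}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\Ex}{\mathcal{E}_n}
\newcommand{\lamCV}{\widehat{\lambda}_n}
\newcommand{\nuCV}{\widehat{\nu}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Leave-one-out cross-validation is risk consistent for lasso\\
on every bounded design, up to two sharp thresholds}
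\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Homrighausen and McDonald showed that the lasso tuned by leave-one-out cross-validation is risk consistent when the dimension $p$ is fixed, the Gram matrix has a positive definite limit, and the noise is sub-Gaussian. We assume only that the design has bounded entries and that the noise has three moments, and we give conditions that are necessary and sufficient for uniform risk consistency. A search of the whole lasso path is consistent if and only if $p=o(n)$. When $p\gg n$, a search of $[\lambda_0,\infty)$ with $\lambda_0\to0$ is consistent if and only if $\lambda_0\ge(1-o(1))\sqrt{2\log(p/n)/n}$, in units where the noise variance and the bound on the entries are one. If the $\ell_1$ norm $B$ of the coefficients grows, the worst-case excess risk at the usual choice of $\lambda_0$ has exact order $B^3\sqrt{\log p/n}$. No condition on eigenvalues, leverages or sparsity is used.
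\end{abstract}

\section{Introduction}

The lasso \citep{Tibshirani1996} predicts well under almost no conditions on the features, provided that its tuning parameter is chosen suitably. This paper asks how much of that generality survives when cross-validation makes the choice. Consider the model
\begin{equation}\label{eq:model}
Y=\X\theta+\sigma W,
\end{equation}
where $\X\in\R^{n\times p}$ is a deterministic matrix with rows $X_i^\top$ and $W$ is standardized noise. For $\lambda\ge0$, a lasso estimator is any
\begin{equation}\label{eq:lasso}
\widehat\theta(\lambda)\in\argmin_{b\in\R^p}\ \frac1{2n}\norm{Y-\X b}_2^2+\lambda\norm b_1 .
\end{equation}
If the entries of $\X$ are bounded and $\norm\theta_1\le B$, a value of $\lambda$ of order $\sigma\sqrt{\log p/n}$ gives prediction error of order at most $B\sigma\sqrt{\log p/n}$, whatever the correlations among the columns \citep{MassartMeynet2011,RigolletTsybakov2011}.

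\citet{HM2014} proved that the risk of the lasso with $\lambda$ chosen by leave-one-out cross-validation approaches the risk at the best $\lambda$. In their theorem $p$ is fixed, $\X^\top\X/n$ has a positive definite limit, the rows are bounded, and the noise is sub-Gaussian. They asked what happens when $p>n$ and when the limit is singular.

Later work in high dimensions has mostly used random designs. For $K$-fold cross-validation, \citet{HM2017} proved risk consistency by bounds that become trivial in the leave-one-out case. \citet{CLC2021} obtained nearly optimal rates for fixed $K$ under sparsity and eigenvalue conditions, and \citet{MM2021} treated Gaussian designs with $p$ proportional to $n$. Leave-one-out cross-validation has also been analyzed for Gaussian designs in the proportional regime: with an added ridge penalty in \citep{Zou2025}, and for the lasso with independent standard normal features, uniformly over a compact interval of positive penalties, in \citep{ZhuJiang2026}. For deterministic designs, the closest result is that of \citet{CJ2015}. With Gaussian noise and essentially no condition on $\X$, they obtain the rate $B^2\sqrt{\log p/n}$ for a specially built two-fold procedure, and they ask for a similar result for the procedures used in practice.

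There is reason to doubt that leave-one-out cross-validation admits such a result. With a deterministic design, a deleted row need not resemble the other rows, so a fit that is accurate on them could be poor on the deleted one. Also, the $n$ validation errors are dependent, and their average need not concentrate when the fit nearly interpolates.

We show that leave-one-out cross-validation is nevertheless risk consistent for every bounded design under two conditions, one on the smallest candidate penalty and one on $B$. We then show that neither condition can be weakened: each of the two difficulties just described causes inconsistency as soon as the corresponding condition fails. Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} collects the tools and Section~\ref{sec:proofs} gives the proofs. Section~\ref{sec:discussion} discusses what remains open.

\section{Notation, assumptions, and main results}\label{sec:main}

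Suppose that the entries of $\X$ are bounded by $C_X$. Dividing $Y$ by $\sigma$ and $\X$ by $C_X$ replaces $\theta$ by $C_X\theta/\sigma$ and $\lambda$ by $\lambda/(\sigma C_X)$. We therefore take $\sigma=C_X=1$. Our assumptions are as follows.

\medskip
\noindent\textbf{Assumption A:} $\max_{i,j}|\X_{ij}|\le1$ and $\norm\theta_1\le B$, where $B\ge1$.

\medskip
\noindent\textbf{Assumption B:} The $W_i$ are independent, with $\E W_i=0$, $\E W_i^2=1$ and $\E|W_i|^3\le C_W$.

\medskip
\noindent The constant $C_W\ge2$ is fixed, so Gaussian noise and random signs are both allowed. The quantities $p$ and $B$ may depend on $n$. We take $n\ge3$ and write $\ell=\log(np)$.

The predictive risk and its leave-one-out estimate are
\[
R_n(\lambda)=\frac1n\E\norm{\X(\widehat\theta(\lambda)-\theta)}_2^2+1,
\qquad
\widehat R_n(\lambda)=\frac1n\sum_{i=1}^n\bigl(Y_i-X_i^\top\widehat\theta^{(i)}(\lambda)\bigr)^2 .
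\]
Here $\widehat\theta^{(i)}(\lambda)$ solves \eqref{eq:lasso} with the $i$th squared error deleted. If there are several solutions, one is chosen by any measurable rule that does not use $Y_i$. Unless stated otherwise, the candidate set is $\Lambda=[\lambda_0,\infty)$, where $\lambda_0\ge0$ may depend on $n$. We let $\lamCV\in\Lambda$ be any measurable choice with $\widehat R_n(\lamCV)\le\inf_\Lambda\widehat R_n+1/n$. As in \citep{HM2014}, the expectation in $R_n(\lamCV)$ includes the randomness of $\lamCV$. The worst-case excess risk is
\[
\Ex=\sup\Bigl\{R_n(\lamCV)-\inf_{\lambda\ge0}R_n(\lambda)\Bigr\},
\]
where the supremum is over all designs, coefficients and noise laws satisfying Assumptions A and B.

\begin{theorem}[Main Theorem]\label{thm:main}
Suppose that $\lambda_0\to0$.
\begin{enumerate}
\item[(i)] If $B^3(\lambda_0+\sqrt{\ell/n})\to0$ and
\begin{equation}\label{eq:floor}
\frac pn\exp\Bigl\{-\frac{(1+\eta)n\lambda_0^2}{2}\Bigr\}\to0\quad\text{for every }\eta>0,
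\end{equation}
then $R_n(\lamCV)\to1$ uniformly under Assumptions A and B. In particular, $\Ex\to0$.
\item[(ii)] Let $\lambda_0=0$ and let $B$ be bounded. Then $\Ex\to0$ if and only if $p=o(n)$.
\item[(iii)] Let $n^{1+c_0}\le p\le\exp(n/\log^3n)$ for some fixed $c_0>0$. Then $\Ex\to0$ if and only if
\begin{equation}\label{eq:iff}
\liminf_{n\to\infty}\frac{\lambda_0}{\sqrt{2\log(p/n)/n}}\ge1
\qquad\text{and}\qquad B^3\lambda_0\to0 .
\end{equation}
If $B$ is bounded, the hypothesis $p\ge n^{1+c_0}$ can be replaced by $p/n\to\infty$.
\end{enumerate}
\end{theorem}

Part (i) also holds for any $\Lambda\subset[\lambda_0,\infty)$ containing a point $\lambda_1$ with $18\sqrt{\ell/n}\le\lambda_1=o(B^{-3})$. This covers grids and compact intervals. The theorem of \citep{HM2014}, where unit variance is implicit in the definition of the risk, is thus contained in the case of fixed $p$ and $B$, and its condition on the Gram matrix is not needed.

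The second result gives the exact rate when $\lambda_0$ is of the usual order or larger.

\begin{theorem}\label{thm:rate}
Let $\lambda_0\ge18\sqrt{\ell/n}$. Under Assumptions A and B, for any $\Lambda$ with smallest element $\lambda_0$,
\[
R_n(\lamCV)-1\le CB^3\lambda_0,
\]
where $C$ depends only on $C_W$. Conversely, there are absolute constants $c,B_0,n_0>0$ such that $\Ex\ge cB^3\lambda_0$ whenever $\Lambda=[\lambda_0,\infty)$, $p\ge n\ge n_0$ and $B_0\le B\le1/\lambda_0$.
\end{theorem}

So in high dimensions leave-one-out cross-validation tolerates exactly the radii $B=o((n/\log p)^{1/6})$. The procedure of \citep{CJ2015} tolerates the exponent $1/4$, and a well-chosen deterministic penalty tolerates $1/2$.

In the proofs we use the unnormalized penalty $\nu=n\lambda$, with $\nu_0=n\lambda_0$ and $\nuCV=n\lamCV$. We write $\norm\cdot$ for the Euclidean norm, $e_i$ for the $i$th coordinate vector, and $\bar Y_I$ for the average of $Y$ over a set $I$ of rows. Put
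\[
\mu=\X\theta,\qquad f=\X\widehat\theta(\lambda),\qquad r=Y-f,\qquad
\tilde f_i=X_i^\top\widehat\theta^{(i)}(\lambda),
\]
and let $L(\nu)=\norm{f-\mu}^2$ and $\CV(\nu)=\norm{Y-\tilde f}^2$. Finally, let
\[
K_\nu=\{u\in\R^n:\norm{\X^\top u}_\infty\le\nu\},\qquad \Delta=\mathrm{dist}(W,K_{\nu_0}).
\]

The proof in \citep{HM2014} goes through uniform convergence of $\widehat R_n-R_n$. We use instead the deterministic inequality
\begin{equation}\label{eq:decomp}
L(\nuCV)\le
2\underbrace{\bigl(\norm{r(\nuCV)}^2-\norm W^2\bigr)_+}_{(a)}
+4\underbrace{\Delta^2}_{(b)}+8B\nu_0 ,
\end{equation}
proved in Lemma~\ref{lem:basic}. Term $(a)$ measures underfitting, and can be bounded from the cross-validation score at a single penalty. Term $(b)$ measures how much noise the candidates can fit, and is controlled by \eqref{eq:floor}.

\section{Preliminary material}\label{sec:prelim}

We first record two deterministic facts about the lasso and then some bounds on the noise. Lastly, we describe a family of designs on which the cross-validation score can fall below the noise level. The inequalities of Bernstein and Hoeffding, Gaussian concentration, symmetrization and contraction are used in their standard forms \citep{BLM2013}.

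\subsection{Geometry of lasso estimators}

By the optimality conditions for \eqref{eq:lasso}, a vector $b$ is a solution exactly when its residual satisfies
\begin{equation}\label{eq:kkt}
r\in K_\nu\qquad\text{and}\qquad\ip r{\X b}=\nu\norm b_1 .
\end{equation}
Hence $r$ is the Euclidean projection of $Y$ on $K_\nu$; see \citep{TibshiraniTaylor2012}. In particular, $f$ and $r$ are unique and have norm at most $\norm Y$. Both are monotone, $1$-Lipschitz functions of $Y$. A column $x$ with $|\ip xr|<\nu$ has coefficient zero in every solution.

For $\nu,\nu'>0$, \eqref{eq:kkt} gives $\ip{r(\nu)/\nu-r(\nu')/\nu'}{f(\nu)-f(\nu')}\ge0$, and so $\norm{f(\nu)-f(\nu')}\le|\nu'/\nu-1|\,\norm Y$. Normalizing the deleted problems by $n-1$ in place of $n$ therefore amounts to multiplying $\lambda_0$ by $1-1/n$ and moving the final fit by at most $\norm Y/(n-1)$. This does not affect Theorem~\ref{thm:main}.

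The next lemma is a form of the leaving-out-one argument of \citet{CravenWahba1979}.

\begin{lemma}\label{lem:between}
Fix $\nu$. The $i$th residual for the response $Y+te_i$ is nondecreasing in $t$ and vanishes at $t=\tilde f_i-Y_i$. Moreover, $f_i$ lies between $Y_i$ and $\tilde f_i$. In particular, $\norm{r(\nu)}^2\le\CV(\nu)$.
\end{lemma}

\begin{proof}
If $Y_i$ is replaced by $\tilde f_i$, then $\widehat\theta^{(i)}$ minimizes both the $i$th squared error and the rest of the objective. It therefore solves the full problem, with $i$th fitted value $\tilde f_i$ and $i$th residual zero. By monotonicity, the $i$th fitted value and the $i$th residual are both nondecreasing in the $i$th response. The claims follow.
\end{proof}

\begin{lemma}\label{lem:basic}
Let $b$ be a solution at $\nu$ and put $T=\ip W{f-\mu}$. Then
\begin{equation}\label{eq:basic}
L(\nu)+\nu(\norm b_1-B)\le T,\qquad \norm r^2-\norm W^2=L(\nu)-2T .
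\end{equation}
Inequality \eqref{eq:decomp} holds with any $\nu\ge\nu_0$ in place of $\nuCV$. Also $L(\nu_0)\le4B\nu_0+\Delta^2$ and $\E\Delta^2\le\mathrm{rank}(\X)$.
\end{lemma}

\begin{proof}
Write $L=L(\nu)$. Since $r=W-(f-\mu)$, the identity in \eqref{eq:basic} is immediate, and $T-L=\ip r{f-\mu}\ge\nu(\norm b_1-B)$ by \eqref{eq:kkt}. Splitting $W$ into its projection on $K_{\nu_0}$ and a remainder gives
\[
T\le\nu_0(\norm b_1+B)+\Delta\sqrt L .
\]
If $\nu=\nu_0$, or if $\nu\ge\nu_0$ and $\norm b_1\ge B$, then \eqref{eq:basic} yields $L\le2B\nu_0+\Delta\sqrt L$. Hence $L\le4B\nu_0+\Delta^2$. If $\norm b_1<B$, then
\[
L=\norm r^2-\norm W^2+2T\le(\norm r^2-\norm W^2)_++4B\nu_0+L/2+2\Delta^2 .
\]
Both cases give \eqref{eq:decomp}. The last claim holds because $K_{\nu_0}$ contains the orthogonal complement of the column space of $\X$.
\end{proof}

\subsection{Concentration and spread of the noise}

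For a level $M>0$, write $W=W'+W''$, where $W_i'$ is $W_i\one\{|W_i|\le M\}$ minus its mean. Then
\begin{equation}\label{eq:trunc}
|W_i'|\le2M,\qquad \E(W_i')^2\le1,\qquad \E(W_i'')^2\le C_W/M .
\end{equation}
From here on, $C$ denotes a constant that depends only on $C_W$.

\begin{lemma}\label{lem:noise}
Under Assumptions A and B, the following hold.
\begin{enumerate}
\item[(i)] With $c_W=1/(4C_W)$, both $\P(W_i>c_W)$ and $\P(W_i<-c_W)$ are at least $c_W^2$.
\item[(ii)] There is an event $\Omega$ on which $\norm{\X^\top W}_\infty+\norm W_\infty\le9\sqrt{n\ell}$, and which satisfies $\P(\Omega^c)\le C/\sqrt n$ and $\E[\norm W_1;\Omega^c]\le C\sqrt n$.
\item[(iii)] If $\nu_0\ge4\sqrt{n\ell}$, then $\E\Delta^2\le C\sqrt{n\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $1\le\E|W_i|\,\E|W_i|^3$. Since $W_i$ is centered, it follows that $2c_W\le\E(W_i)_+\le c_W+\P(W_i>c_W)^{1/2}$. The same holds for $-W_i$, which proves (i).

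Take $M=\sqrt{n/\ell}$. By Bernstein's inequality, the event $\Omega_1=\{\norm{\X^\top W'}_\infty\le4\sqrt{n\ell}\}$ fails with probability at most $2pe^{-2\ell}\le2/n^2$. The sum $V=\sum_i|W_i|\one\{|W_i|>M\}$ has mean at most $n/M=\sqrt{n\ell}$ and variance at most $nC_W/M$. So $\P(V>2\sqrt{n\ell})\le C_W/\sqrt{n\ell}$.

Let $\Omega=\Omega_1\cap\{V\le2\sqrt{n\ell}\}$. On $\Omega$ we have $\norm{W''}_1\le V+\E V\le3\sqrt{n\ell}$ and $\norm W_\infty\le2\sqrt{n\ell}$, which gives the stated bound. The mean and variance of $\norm W_1$ are at most $n$, so $\E[\norm W_1;\Omega^c]\le n\P(\Omega^c)+\sqrt n$. This proves (ii).

For (iii), combine $\Delta\le\norm{W''}+\norm{W'}\one_{\Omega_1^c}$ with \eqref{eq:trunc}.
\end{proof}

\subsection{Designs with exact leave-one-out predictions}\label{sec:device}

Split the rows into sets $A$, $Q$ and $D$, with $|Q|=|D|=m$. Consider a design with the two columns
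\[
x'=\kappa(\one_Q+\one_D),\qquad x''=\kappa\one_Q,\qquad 0<\kappa\le1,
\]
and with further columns, called \emph{carriers}, each of which vanishes on $D$ and sums to zero over $Q$. Let $\X_A$ be the restriction of the carriers to the rows in $A$. Define the random penalty
\[
\nu^*=\kappa m(\bar Y_D-\bar Y_Q).
\]
When $\nu^*>0$, call $y\in\R^A$ \emph{covering} if the lasso with design $\X_A$, response $y$ and penalty $\nu^*$ has a solution whose coefficients, applied to the carriers, produce $Y_Q-\bar Y_Q\one$ on $Q$.

The carriers are orthogonal to $x'$ and $x''$, so the lasso separates into a problem for the carriers and a problem for these two columns. If the response on $A$ is covering, the solution in the definition also solves the carrier problem, because it makes the error on $Q$ as small as possible. In that case the residuals on $A$ are those of the lasso with design $\X_A$.

\begin{lemma}\label{lem:tie}
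In this setting, let the noise be Gaussian, $m/n\to\delta>0$ and $\norm\mu_\infty\to0$. Let $F_n$ be an event on which $\bar Y_D>\bar Y_Q>0$, $\nu^*\ge\nu_0$, the vector $Y_A$ is covering, and
\begin{equation}\label{eq:cvA}
\sum_{i\in A}\bigl(Y_i-\tilde f_i(\nu^*)\bigr)^2\le|A|+\op(n).
\end{equation}
Then $L(\nuCV)/n\ge\delta^2/4-\op(1)$ on $F_n$, while $\inf_\lambda R_n(\lambda)\to1$.
\end{lemma}

\begin{proof}
Work on $F_n$ at the penalty $\nu^*$. Give $x'$ the coefficient $\bar Y_Q/\kappa>0$, give $x''$ the coefficient zero, and use the covering solution for the carriers. The residual is zero on $Q$, and $\ip{x'}r=\nu^*$ and $\ip{x''}r=0$. So this is a lasso solution.

Let $i\in Q$. Since $r_i=0$, the same vector solves the problem without row $i$. Every other solution of that problem has the same fitted values off row $i$, and so gives $x''$ the coefficient zero. Its fitted values on $D$ force the coefficient $\bar Y_Q/\kappa$ on $x'$. Its predictions therefore sum to $m\bar Y_Q$ over $Q$. They agree with $Y$ on $Q\setminus\{i\}$, so $\tilde f_i=Y_i$.

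Let $i\in D$. The problem without row $i$ still separates. The fit from $x'$ and $x''$ is no longer than the projection of the response on their span, so
\[
(m-1)\tilde f_i^2\le(m-1)\bar Y_{D\setminus\{i\}}^2+m\bar Y_Q^2 .
\]
Thus $\max_{i\in D}|\tilde f_i|=\op(1)$, and the rows in $D$ contribute $m+\op(n)$ to $\CV(\nu^*)$.

Together with \eqref{eq:cvA} and Lemma~\ref{lem:between}, this gives $\norm{r(\nuCV)}^2\le\CV(\nu^*)+1\le n-m+\op(n)$. Hence
\[
\sqrt{L(\nuCV)}\ge\norm W-\norm{r(\nuCV)}\ge\sqrt n\bigl(1-\sqrt{1-\delta}-\op(1)\bigr),
\]
and $1-\sqrt{1-\delta}\ge\delta/2$. Letting $\lambda\to\infty$ shows that $\inf_\lambda R_n(\lambda)\le1+\norm\mu_\infty^2$.
\end{proof}

\section{Proofs}\label{sec:proofs}

We first bound the terms $(a)$ and $(b)$ in \eqref{eq:decomp}. Three constructions then show that the conditions are necessary. In the constructions, zero columns are added as needed to bring the number of columns to $p$.

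The idea for part $(a)$ is that the noise takes the place of a leverage condition. A leave-one-out error at row $i$ does not depend on $W_i$. With probability bounded away from zero, $W_i$ points in the same direction, and the error then shows in the full-sample fit.

\begin{proposition}[Part $(a)$]\label{prop:a}
Let $\Lambda$ be any candidate set containing a point $\lambda_1\ge18\sqrt{\ell/n}$, and put $\nu_1=n\lambda_1$. Then
\[
\E\bigl(\norm{r(\nuCV)}^2-\norm W^2\bigr)_+\le CB^3\nu_1 .
\]
\end{proposition}

\begin{proof}
Evaluate $b$, $f$, $\tilde f$, $L$ and $T$ at $\nu_1$. On the event $\Omega$ of Lemma~\ref{lem:noise}, we have $T\le\nu_1(\norm b_1+B)/2$. So \eqref{eq:basic} gives
\[
\norm b_1\le3B,\qquad L\le2B\nu_1,\qquad T\le2B\nu_1\qquad\text{on }\Omega .
\]
Deleting a row changes $\norm{\X^\top W}_\infty$ by at most $\norm W_\infty$. The same argument therefore gives $\norm{\widehat\theta^{(i)}}_1\le3B$, and hence $|\tilde f_i-\mu_i|\le4B$, for all $i$ on $\Omega$.

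Let $z_i=(\tilde f_i-\mu_i)\one\{|\tilde f_i-\mu_i|\le4B\}$, which is independent of $W_i$. Given any nonzero value of $z_i$, with probability at least $c_W^2$ the variable $W_i$ has the sign of $z_i$ and $|W_i|>c_W$. By Lemma~\ref{lem:between}, $f_i-\mu_i$ lies between $W_i$ and $z_i$. In that case
\[
\min\{|f_i-\mu_i|,1\}\ge\min\{|z_i|,c_W\}\ge c_W|z_i|/(4B).
\]
Squaring, summing and taking expectations gives
\begin{equation}\label{eq:z}
\E\norm z^2\le\frac{16B^2}{c_W^4}\,\E\sum_i\min\{(f_i-\mu_i)^2,1\}
\le CB^2\bigl(B\nu_1+n\P(\Omega^c)\bigr)\le CB^3\nu_1 .
\end{equation}

Put $S=\norm z^2-2\ip Wz$, so that $\E S=\E\norm z^2$. We always have $S\ge-8B\norm W_1$. On $\Omega$, Lemma~\ref{lem:between} and \eqref{eq:basic} give
\[
S=\CV(\nu_1)-\norm W^2\ge L-2T\ge-4B\nu_1 .
\]
Therefore $\E S_-\le CB\nu_1$, and $\E S_+\le CB^3\nu_1$ by \eqref{eq:z}.

On $\Omega$ we have $\norm{r(\nuCV)}^2\le\CV(\nuCV)\le\CV(\nu_1)+1$, so $(a)\le S_++1$. On $\Omega^c$ we use $\norm{r(\nuCV)}\le\norm Y$, which gives $(a)\le nB^2+2B\norm W_1$. By Lemma~\ref{lem:noise}, the event $\Omega^c$ contributes at most $CB^2\sqrt n$.
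\end{proof}

For part $(b)$, a union bound over the columns would require $\lambda_0\ge\sqrt{2\log p/n}$. Penalties below that level have been studied under eigenvalue conditions \citep{SunZhang2013,Bellec2017}. To avoid such conditions we use a Poisson form of Maurey's sampling argument \citep{Pisier1981}. Its combination with a weighted union bound follows the analysis of $\ell_1$ penalties in \citep{Barron2008}.

\begin{proposition}[Part $(b)$]\label{prop:b}
If $\lambda_0\to0$ and \eqref{eq:floor} holds, then $\E\Delta^2=o(n)$, uniformly under Assumptions A and B.
\end{proposition}

\begin{proof}
By passing to subsequences, we may assume that $n\lambda_0^2$ is bounded or tends to infinity. In the first case \eqref{eq:floor} gives $p=o(n)$, and $\E\Delta^2\le p$.

In the second case fix $\eta>0$ and $M\ge1$, and put
\[
\nu=\sqrt{1+\eta}\,\nu_0,\qquad \gamma=\nu/n,\qquad q=e^{-\nu\gamma/2}.
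\]
Then $\gamma\to0$, $q\to0$ and $pq=o(n)$. Let $b$ solve the lasso with response $W'$ and penalty $\nu$, and let $u$ be its residual. Since $(\nu_0/\nu)u\in K_{\nu_0}$ and $\norm u\le\norm{W'}$,
\[
\Delta\le\norm{W''}+\norm{\X b}+\eta\norm{W'} .
\]
As $M$ and $\eta$ are arbitrary, \eqref{eq:trunc} shows that it suffices to prove $\E\norm{\X b}^2=o(n)$. By \eqref{eq:kkt},
\begin{equation}\label{eq:bfacts}
\ip{W'}{\X b}-\nu\norm b_1=\norm{\X b}^2\le4M^2n,\qquad
\nu\norm b_1=\ip u{\X b}\le\tfrac14\norm{W'}^2\le M^2n .
\end{equation}

Let $\psi_i(x)=\log\E e^{xW_i'}$, and let $C_M$ denote constants depending only on $M$. We have $\psi_i''(0)\le1$ and $|\psi_i''|+|\psi_i'''|\le C_M$ everywhere. Hence $\psi_i(x)\le x^2/2+C_M\min\{x^2,|x|^3\}$, and so
\begin{equation}\label{eq:cgf}
\psi_i(x+y)\le(x+y)^2/2+C_M(x^2+|y|^3).
\end{equation}
Define
\[
U=\sup_{v\in\gamma\mathbb Z^p}\Bigl\{\ip{W'}{\X v}-\sum_i\psi_i(X_i^\top v)-\frac\nu2\norm v_1\Bigr\}.
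\]
Then $\E e^U\le\sum_ve^{-\nu\norm v_1/2}=\{(1+q)/(1-q)\}^p$. By Jensen's inequality, $\E U\le2pq/(1-q)=o(n)$.

Fix $\alpha\in(0,1)$. Given $W'$, take $v_j=\gamma\,\mathrm{sign}(b_j)N_j$, where the $N_j$ are independent Poisson variables with means $\alpha|b_j|/\gamma$. Then $v$ has mean $\alpha b$, and $\norm v_1$ has mean $\alpha\norm b_1$. The centered variable $X_i^\top(v-\alpha b)$ has variance at most
\[
s=\alpha\gamma\norm b_1\le\alpha M^2
\]
and fourth moment at most $3s^2+\gamma^2s$. Its third absolute moment is therefore at most $2s^{3/2}+\gamma s$. Now average the expression defining $U$ over $v$. Using \eqref{eq:bfacts}, \eqref{eq:cgf} and $ns=\alpha\nu\norm b_1$, we obtain
\begin{align*}
U&\ge\alpha\ip{W'}{\X b}-\frac{\alpha\nu}2\norm b_1-\frac{ns}2
-C_M\bigl(\alpha^2\norm{\X b}^2+ns^{3/2}+n\gamma s\bigr)\\
&\ge\alpha\norm{\X b}^2-C_Mn(\alpha^{3/2}+\alpha\gamma).
\end{align*}
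Thus $\limsup\E\norm{\X b}^2/n\le C_M\sqrt\alpha$. Let $\alpha\to0$.
\end{proof}

\begin{proposition}[Necessity of $p=o(n)$ for the whole path]\label{prop:path}
If $\lambda_0=0$ and $\limsup p/n>0$, then $\limsup\Ex>0$. The failure occurs with Gaussian noise and $\theta=0$.
\end{proposition}

\begin{proof}
Along a subsequence, $p\ge2m$ with $m=\lfloor\delta n\rfloor$ for some $\delta\in(0,1/3)$. Use the design of Section~\ref{sec:device} with $\kappa=n^{-4}$. Fix $i_0\in A$ and $i_1\in Q$, and take the $2m-2$ carriers
\[
n^{-2}e_{i_0}\pm(e_i-e_{i_1}),\qquad i\in Q\setminus\{i_1\}.
\]
The event $\bar Y_D>\bar Y_Q>0$ has probability $1/8$, and we work on it.

All columns of $\X_A$ are equal. The solutions of the lasso with design $\X_A$ are therefore the vectors whose nonzero entries have the sign of $Y_{i_0}$ and whose $\ell_1$ norm is $(n^2|Y_{i_0}|-n^4\nu^*)_+$. Here $n^4\nu^*=\Op(\sqrt n)$. Outside an event of vanishing probability, this norm exceeds $\norm{Y_Q-\bar Y_Q\one}_1=\Op(n)$. Since
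\[
Y_Q-\bar Y_Q\one=\sum_{i\in Q\setminus\{i_1\}}(Y_i-\bar Y_Q)(e_i-e_{i_1}),
\]
and any surplus can be divided equally between the two carriers of one pair, $Y_A$ is covering.

With row $i_0$ deleted, the carriers can fit $Y_Q-\bar Y_Q\one$ exactly with $\ell_1$ norm $\Op(n)$. Every solution then has carrier coefficients of no larger norm, so $\tilde f_{i_0}(\nu^*)=\Op(1/n)$. The other rows of $A$ are zero. Thus \eqref{eq:cvA} holds, and Lemma~\ref{lem:tie} gives $\limsup\Ex\ge\delta^2/32$.
\end{proof}

The next construction produces the same effect just below the threshold in \eqref{eq:iff}. There the lasso can fit a fixed fraction of the noise on $A$ at a negligible cost in leave-one-out error. The coefficients spent in doing so are enough to interpolate $Q$.

\begin{proposition}[Necessity of the threshold for $\lambda_0$]\label{prop:floor}
Let $p/n\to\infty$ and $\log p\le n/\log^3n$. Suppose that $\lambda_0\le(1-\eta)\sqrt{2\log(p/n)/n}$ for a fixed $\eta\in(0,1)$. Then $\liminf\Ex>0$. The failure occurs with Gaussian noise and $\norm\theta_1\to0$, and $L(\nuCV)/n$ is bounded away from zero with probability tending to one.
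\end{proposition}

\begin{proof}
\emph{The design.} Put $h=\log(p/n)$, $\delta=10^{-7}\eta^3$ and
\[
N=\lfloor e^{(1-\eta/4)h}\rfloor,\qquad k=\lfloor\eta h/8\rfloor,\qquad
q=\lfloor\delta n/k\rfloor,\qquad m=kq .
\]
Let $G$ be the largest power of two not exceeding $n/(h\log h)$, and let $d=\lfloor(n-2m)/G\rfloor$. Then $m/n\to\delta$, $dG/n\to1-2\delta$, and $d$ is of order $h\log h$. For large $n$, both $G$ and $q$ are at least $\frac12\log^2n$.

Let $H$ be a $G\times G$ Hadamard matrix. Take $\mathcal C\subset\{\pm1\}^d$ from Lemma~\ref{lem:code}, and take $dG$ vectors $v_{gj}\in\{\pm1\}^q$, with $g\le G$ and $j\le d$, from Lemma~\ref{lem:kashin}. Use the design of Section~\ref{sec:device} with $\kappa=1$. Label $dG$ of the rows in $A$ by pairs $(l,a)$, with $l\le d$ and $a\le G$. The remaining rows of $A$ are zero. Divide $Q$ into $k$ segments of length $q$.

There is one carrier for each $g\le G$, $s\in\mathcal C$, $j\le d$ and $\omega\in\{\pm1\}^k$. Its entry in row $(l,a)$ is $s_lH_{ag}$. On $Q$ it equals
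\[
\tfrac12\Pi(\omega_1v_{gj},\dots,\omega_kv_{gj}),
\]
where $\Pi$ subtracts the mean over $Q$. All entries lie in $[-1,1]$. The number of carriers is at most $ndN2^k\le pde^{-\eta h/8}=o(p)$.

Let $\bar\nu=(1-\eta/2)\sqrt{2nh}$ and $\mu=(\bar\nu/m)(2x'-x'')$. Then $\norm\theta_1=3\bar\nu/m\to0$. Also $\nu^*=\bar\nu+\Op(\sqrt n)$ and $m\bar Y_Q=\bar\nu+\Op(\sqrt n)$. So $\nu^*/\bar\nu\to1$ in probability, and with probability tending to one $\nu^*\ge\nu_0$ and $\bar Y_D>\bar Y_Q>0$. Since $\nu^*$ is independent of $Y_A$, in statements about $Y_A$ we may condition on it and treat it as a deterministic sequence with $\nu^*/\bar\nu\to1$.

\emph{The lasso on $A$.} Apply the orthogonal transformation $Z_{gl}=G^{-1/2}\sum_aH_{ag}Y_{(l,a)}$. The vectors $Z_1,\dots,Z_G$ are independent standard Gaussian vectors in $\R^d$. The lasso with design $\X_A$ separates into $G$ problems, of which the $g$th has response $Z_g$ and columns $\sqrt G\,s$, $s\in\mathcal C$. Its residual is $\rho(Z_g)$, where $\rho$ is the projection on $\{u:\max_{s\in\mathcal C}|\ip su|\le\nu^*/\sqrt G\}$. We have
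\[
\frac{\nu^*}{\sqrt{2dG\log N}}\to\tau:=\frac{1-\eta/2}{\sqrt{(1-2\delta)(1-\eta/4)}}\in\Bigl[\frac12,\,1-\frac\eta4\Bigr].
\]
Lemma~\ref{lem:code} therefore gives
\begin{equation}\label{eq:linear}
\E\norm{\rho(Z_g)-\tau Z_g}^2=o(d).
\end{equation}

\emph{Covering.} We claim that, with probability tending to one, $Y_A+te_i$ is covering for all $i\in A$ and all $|t|\le\sqrt G$.

By \eqref{eq:kkt}, the coefficients in group $g$ have $\ell_1$ norm $M_g=\ip{\rho(Z_g)}{Z_g-\rho(Z_g)}/\nu^*$. Call $g$ good if $\norm{Z_g}^2\le2d$ and $\nu^*M_g\ge\eta d/9$. Since $\tau(1-\tau)\ge\eta/8$, it follows from \eqref{eq:linear} and Markov's inequality that at least $15G/16$ groups are good with probability tending to one. Adding $te_i$ moves each $Z_g$ by at most one. For a good group this changes $\nu^*M_g$ by $O(\sqrt d)$, because $\rho$ and the identity minus $\rho$ are $1$-Lipschitz and vanish at zero. So $M_g\ge\eta d/(10\nu^*)$ for every good group and all the perturbed responses.

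Carriers with the same $(g,s)$ agree on $A$. Their total coefficient can thus be divided among the pairs $(j,\omega)$ in any proportions, and the result is still a solution. Its sign can be absorbed by replacing $\omega$ with $-\omega$. Give equal weight to each $j$, and for each $j$ choose weights on $\omega$ with an arbitrary mean in $[-1,1]^k$. In this way we can produce on $Q$ any vector $\Pi(w_1,\dots,w_k)$ with
\[
w_1,\dots,w_k\in\frac{\eta}{20\nu^*}\sum_{g\text{ good}}\ \sum_{j\le d}[-1,1]\,v_{gj}.
\]
By Lemma~\ref{lem:kashin}, for large $n$ the set on the right contains the centered ball of radius
\[
\frac{\eta dG}{80\nu^*}\ge\frac\eta{230}\sqrt{n/h}.
\]
With probability at least $1-ke^{-q/2}\to1$, each segment of $W_Q$ has norm at most $2\sqrt q\le6\sqrt{\delta n/(\eta h)}$, which is less than this radius. Since $\Pi W_Q=Y_Q-\bar Y_Q\one$, the claim follows.

\emph{Leave-one-out errors on $A$.} For $i=(l,a)$, let $r_i(t)$ be the $i$th residual of the lasso with design $\X_A$ and response $Y_A+te_i$. By the claim, for $|t|\le\sqrt G$ it is also the $i$th residual for the full design. With $t_g=tH_{ag}/\sqrt G$,
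\begin{equation}\label{eq:slope}
\frac{r_i(t)-r_i(0)}t=\frac1G\sum_{g=1}^G\frac{\rho_l(Z_g+t_ge_l)-\rho_l(Z_g)}{t_g}.
\end{equation}
The summands are independent and lie in $[0,1]$. We have $0\le\partial_l\rho_l\le1$, and shifting a standard Gaussian vector by $xe_l$ changes its law by at most $|x|$ in total variation. So each summand has mean within $|t|/\sqrt G$ of
\[
\E\,\partial_l\rho_l(Z_g)=\E\,Z_{gl}\rho_l(Z_g)=\frac1d\E\ip{Z_g}{\rho(Z_g)}=\tau+o(1).
\]
The three equalities use Gaussian integration by parts, the invariance of $\mathcal C$ under cyclic shifts, and \eqref{eq:linear}.

Fix $\xi\in(0,1/20)$. Since $G\ge\frac12\log^2n$, Hoeffding's inequality and a union bound show that, with probability tending to one, \eqref{eq:slope} is at least $\tau-\xi$ for all labeled rows $i$ and all nonzero $t\in\xi\mathbb Z$ with $|t|\le5\sqrt{\log n}$. Each $r_i(0)$ is an odd, $1$-Lipschitz function of $Y_A$. By Gaussian concentration, $\max_i|r_i(0)|\le2\sqrt{\log n}$ with probability tending to one.

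Let $t$ be the smallest multiple of $\xi$ that exceeds $|r_i(0)|/(\tau-\xi)$. On the events above, $t\le5\sqrt{\log n}\le\sqrt G$ and $r_i(-t)<0<r_i(t)$. By Lemma~\ref{lem:between},
\[
|Y_i-\tilde f_i(\nu^*)|\le\frac{|r_i(0)|}{\tau-\xi}+\xi .
\]
By \eqref{eq:linear}, the sum of $r_i(0)^2$ over the labeled rows is $\sum_g\norm{\rho(Z_g)}^2=\tau^2dG+\op(n)$. The zero rows have $\tilde f_i=0$. As $\xi$ is arbitrary, \eqref{eq:cvA} holds. Lemma~\ref{lem:tie} now applies with $\P(F_n)\to1$.
\end{proof}

In the last construction, deleting any one of many rows lets a nearly duplicate column replace the true one. The leave-one-out errors are then large unless the signal is shrunk heavily.

\begin{proposition}[Necessity of the factor $B^3$]\label{prop:radius}
Let the noise satisfy Assumption B and $\P(\norm W_\infty\le M)\ge3/4$, where $M\ge1$. Suppose that $p\ge n$, $\nu_0\ge2^{12}M$ and $4M\le B\le1/\lambda_0$. Then there are $\X$ and $\theta$ satisfying Assumption A such that
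\[
R_n(\lamCV)-1\ge2^{-17}B^3\lambda_0/M^2,\qquad R_n(\lambda_0)-1\le5B\lambda_0 .
\]
\end{proposition}

One can take $M=1$ for random signs and $M=2\sqrt{\log n}$ for Gaussian noise.

\begin{proof}
Let $J=\lfloor B/(4M)\rfloor$, $k=\lfloor\nu_0/(4M)\rfloor$ and $m=Jk$. Then $B\nu_0/(64M^2)\le m\le B\nu_0/16\le n/16$. Let $D$ be the union of $J$ disjoint sets $D_j$ of $k$ rows each, and let $A$ consist of the other $n_A=n-m$ rows. Put $\alpha=\frac18\sqrt{m/n_A}$ and $\alpha'=(1+n^{-2})\alpha$. The columns are
\[
\one_{D_j}\quad(j\le J),\qquad \alpha\one_A,\qquad \alpha'\one_A-e_i\quad(i\in D),
\]
with true coefficients $2M$, $B/2$ and $0$ respectively. Assumption A holds. The rank is at most $m+1$, so Lemma~\ref{lem:basic} gives the bound on $R_n(\lambda_0)$.

The mean on $A$ is $a=\alpha B/2$, and $n_Aa^2=mB^2/256\ge16$. By Chebyshev's inequality, with probability at least $1/2$ we have both $a/2\le\bar Y_A\le3a/2$ and $M\le Y_i\le3M$ for all $i\in D$. Work on this event and let $\nu\ge\nu_0$.

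Consider the lasso that uses the column $\alpha\one_A$ alone. Its fitted value on $A$ is $(\bar Y_A-\nu/(\alpha n_A))_+$, and the inner product of that column with the residual is $s=\min\{\nu,\alpha n_A\bar Y_A\}$. Since $B\le n$, we have $0<s\le mB\le n^2$. The inner products for the other columns are
\[
\sum_{i\in D_j}Y_i\in(0,\nu)\qquad\text{and}\qquad(1+n^{-2})s-Y_i\in[-\nu,\nu].
\]
So this is the lasso fit for the whole design.

Now delete a row $i\in D$, and consider the lasso that uses $\alpha'\one_A-e_i$ alone. Its coefficient is
\[
b'=\frac1{\alpha'}\Bigl(\bar Y_A-\frac\nu{\alpha'n_A}\Bigr)_+,
\]
and the inner product of the column with the residual is some $s'\in(0,\nu]$. The other inner products are $\alpha s'/\alpha$, the numbers $s'-Y_{i'}$ for $i'\in D\setminus\{i\}$, and the sums of $Y$ over the sets $D_j\setminus\{i\}$. All lie strictly between $-\nu$ and $\nu$. This is therefore the unique solution, and $\tilde f_i=-b'$.

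Using Lemma~\ref{lem:between} on the rows in $A$, we get
\[
\CV(\nu)\ge\sum_{i\in A}(Y_i-\bar Y_A)^2+\sum_{i\in D}(Y_i+b')^2\ge\norm Y^2-n_A\bar Y_A^2+m(b')^2 .
\]
For all large $\nu$ we have $\CV(\nu)=\norm Y^2$. Hence $m(b')^2\le n_A\bar Y_A^2+1\le2n_A\bar Y_A^2$ at $\nuCV$. The selected fitted value on $A$ is at most
\[
\alpha'b'\le\alpha'\sqrt{2n_A/m}\,\bar Y_A\le\bar Y_A/4\le a/2 .
\]
Thus $L(\nuCV)\ge n_Aa^2/4\ge2^{-16}B^3\nu_0/M^2$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:rate}]
By \eqref{eq:decomp} and Proposition~\ref{prop:a}, for any $\Lambda\subset[\lambda_0,\infty)$ and any $\lambda_1\in\Lambda$ with $\lambda_1\ge18\sqrt{\ell/n}$,
\[
R_n(\lamCV)-1\le CB^3\lambda_1+4\E\Delta^2/n .
\]
Taking $\lambda_1=\max\{\lambda_0,18\sqrt{\ell/n}\}$ and applying Proposition~\ref{prop:b} proves part (i) of Theorem~\ref{thm:main}. The same display proves the extension to other candidate sets. Part (ii) follows from part (i) and Proposition~\ref{prop:path}.

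When $p/n\to\infty$, condition \eqref{eq:floor} is equivalent to the first condition in \eqref{eq:iff}. If also $p\ge n^{1+c_0}$, this condition implies $\sqrt{\ell/n}=O(\lambda_0)$. If instead $B$ is bounded, then $B^3\sqrt{\ell/n}\to0$ by the upper bound on $p$. In either case sufficiency in part (iii) follows from part (i).

If the first condition in \eqref{eq:iff} fails, apply Proposition~\ref{prop:floor} along a subsequence. If the first holds and the second fails, then $\nu_0\to\infty$, and $B^3\lambda_0\ge\epsilon>0$ along a subsequence. Apply Proposition~\ref{prop:radius} with random signs and the radius $B'=(\epsilon/\lambda_0)^{1/3}\le B$. Since $B'\to\infty$ and $B'\lambda_0\to0$, we get $\limsup\Ex\ge2^{-17}\epsilon$.

The upper bound in Theorem~\ref{thm:rate} follows from the display with $\lambda_1=\lambda_0$ and Lemma~\ref{lem:noise}(iii). For the lower bound, Proposition~\ref{prop:radius} with $M=1$ gives $\Ex\ge(2^{-17}B^3-5B)\lambda_0$.
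\end{proof}

\section{Discussion and future work}\label{sec:discussion}

Theorem~\ref{thm:main} answers the questions in \citep{HM2014} about $p>n$ and about singular Gram matrices. Neither is an obstacle to risk consistency. What matters is how far down the path the search goes and how large $\norm\theta_1$ is. Since the upper bounds are uniform in $\X$, they also apply to the in-sample risk for any bounded random design that is independent of the noise, with arbitrary dependence between its rows.

The threshold for $\lambda_0$ involves $\sigma$ in the original units, but consistency does not require $\sigma$ to be known. For fixed $\sigma$, $C_X$ and $B$, any $\lambda_0\to0$ with $\lambda_0/\sqrt{\ell/n}\to\infty$ will do.

Several questions remain. Our necessity results concern the worst design, and the constructions use highly correlated columns. For particular designs a lower $\lambda_0$ may be safe and faster rates may hold, as the results of \citep{CLC2021,ZhuJiang2026} suggest. Propositions~\ref{prop:path} and~\ref{prop:floor} also use the fact that $\Lambda$ is an interval, and so contains the random penalty $\nu^*$. We have not shown that the same threshold applies to a coarse grid.

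When $p$ is proportional to $n$ and $B$ is bounded, we have shown that $\lambda_0\to0$ with $\sqrt n\,\lambda_0\to\infty$ is sufficient and that $\lambda_0=0$ is not. The exact boundary in this regime is not determined here. Finally, for Gaussian noise our upper and lower bounds in terms of $B$ differ by a factor $\log n$.

\appendix
\section{Supplementary results}

The first lemma is a version of Kashin's theorem \citep{Kashin1977} for sign vectors that allows some of the vectors to be discarded.

\begin{lemma}\label{lem:kashin}
If $q/T$ is smaller than an absolute constant, there are $v_1,\dots,v_T\in\{\pm1\}^q$ with the following property. For every $J\subset\{1,\dots,T\}$ with $|J|\ge15T/16$, the set $\sum_{j\in J}[-1,1]v_j$ contains the centered Euclidean ball of radius $T/4$.
\end{lemma}

\begin{proof}
Draw the $v_j$ independently and uniformly. Let $\phi(x)=\min\{|x|,4\}\ge|x|-x^2/16$. For a unit vector $u$, the variable $\ip{v_j}u$ has variance one and fourth moment at most three. So $\E\phi(\ip{v_j}u)\ge3^{-1/2}-1/16>0.51$. By symmetrization and contraction,
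\[
\E\sup_{\norm u=1}\Bigl\{\E\phi(\ip{v_1}u)-\frac1T\sum_j\phi(\ip{v_j}u)\Bigr\}\le2\sqrt{q/T}.
\]
Hence some realization has $\sum_j\phi(\ip{v_j}u)\ge T/2$ for all unit $u$. Then $\sum_{j\in J}|\ip{v_j}u|\ge T/2-4T/16=T/4$. The left side is the support function of the set in question.
\end{proof}

The second lemma gives a polytope with few facets on which projection acts almost as linear shrinkage. Its proof is a random coding argument with exponential tilting, of the kind used in rate-distortion theory. The fact that $\ell_1$ methods can fit noise at little out-of-sample cost when $p\gg n$ is known for Gaussian designs \citep{WDY2022}.

\begin{lemma}\label{lem:code}
Let $N\to\infty$, $d/\log N\to\infty$ and $d\le\log^2N$. There are sets $\mathcal C\subset\{\pm1\}^d$, invariant under cyclic shifts and with $|\mathcal C|\le dN$, with the following property. If $\tau_N\to\tau\in(0,1)$ and $\rho$ is the projection on
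\[
K=\Bigl\{u\in\R^d:\max_{s\in\mathcal C}|\ip su|\le\tau_N\sqrt{2d\log N}\Bigr\},
\]
then $\E\norm{\rho(Z)-\tau Z}^2=o(d)$ for a standard Gaussian vector $Z$ in $\R^d$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ consist of independent uniform sign vectors $s^1,\dots,s^N$ and their cyclic shifts. By Hoeffding's inequality given $Z$, with probability at least $1-2/d$,
\begin{equation}\label{eq:max}
\max_{s\in\mathcal C}|\ip sZ|\le\norm Z\sqrt{2\log(d^2N)}=(1+\op(1))\sqrt{2d\log N}.
\end{equation}

Put $\epsilon=(\log N)^{-1/4}$ and $\beta=\{2(1-2\epsilon)\log N/d\}^{1/2}$, so that $\beta\to0$ and $\beta\sqrt d\to\infty$. Given $Z$, let $\mathbb Q$ be the law on $\{\pm1\}^d$ with density
\[
w(s)=e^{\beta\ip sZ}\Big/\prod_l\cosh(\beta Z_l)
\]
with respect to the uniform law. Under $\mathbb Q$ the coordinates are independent, with means $\zeta_l=\tanh(\beta Z_l)$. We have $\norm{\zeta-\beta Z}^2\le\beta^6\sum_lZ_l^6=\op(\beta^2d)$.

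Since $x\tanh x-\log\cosh x\le x^2/2$, the mean of $\log w$ under $\mathbb Q$ is at most
\[
\beta^2\norm Z^2/2=(1-2\epsilon+\op(\epsilon))\log N .
\]
Its variance is at most $\beta^2\norm Z^2$. By Chebyshev's inequality, the set $F=\{s:w(s)\le N^{1-\epsilon}\}$ has $\mathbb Q(F)=1-\op(1)$.

Let $w_j=w(s^j)\one_F(s^j)/N$ and $\bar s=\sum_jw_js^j$. Given $Z$, the sum $\sum_jw_j$ has mean at most one and variance at most $N^{-\epsilon}$. The vector $\bar s$ has total variance at most $dN^{-\epsilon}\to0$, and its mean is
\[
\mathbb Q(F)\,\zeta+\E_{\mathbb Q}[(s-\zeta)\one_F].
\]
The last term has norm at most one, because the covariance matrix of $\mathbb Q$ is at most the identity. Therefore
\begin{equation}\label{eq:bary}
\sum_jw_j\le1+\op(1),\qquad\norm{\bar s-\beta Z}=\op(\beta\sqrt d).
\end{equation}
By Fubini's theorem we can fix realizations of $\mathcal C$ for which \eqref{eq:max} and \eqref{eq:bary} hold with probability tending to one over $Z$ alone. This choice does not involve $\tau_N$.

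Write $\rho=\rho(Z)$. Since $\rho\in K$ and $\norm\rho\le\norm Z$, \eqref{eq:bary} gives
\[
\ip\rho Z\le\beta^{-1}\ip\rho{\bar s}+\op(d)\le\tau d+\op(d).
\]
By \eqref{eq:max}, there is $\tau'\in[0,1]$ with $\tau'=\tau+\op(1)$ and $\tau'Z\in K$. The projection inequality $\ip{Z-\rho}{\tau'Z-\rho}\le0$ now yields
\[
\norm{\rho-\tau'Z}^2\le(1-\tau')\bigl(\ip\rho Z-\tau'\norm Z^2\bigr)\le\op(d).
\]
Finally, $\norm{\rho-\tau Z}^2/d\le4\norm Z^2/d$ is uniformly integrable, so it also tends to zero in mean.
\end{proof}

\end{document}
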